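\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear Contextual Bandits with Knapsacks\\ without Storing the Weight Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear contextual bandit problem with knapsacks, an unknown $m\times d$ matrix maps the $m$ features of an arm to its expected consumption of $d$ resources. The standard algorithms estimate this matrix, spend at least order $m^2+md$ time and memory per round, and need the budget $B$ to grow at least as the square root of the horizon. We give an algorithm that keeps only $\tilde O(m+d)$ numbers, handles each round in time nearly linear in the size of its input, and has regret $\tilde O(m(\sqrt{\OPT}+\OPT/\sqrt B))$ for every budget, where $\OPT$ is the optimal total reward. The horizon and the numbers of arms and resources enter the regret only through logarithms. We work in the original model of Agrawal and Devanur, with no assumption of sparsity, rank or conditioning. We also show that neither term of the memory bound can be dropped.
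\end{abstract}

\section{Introduction}

A system that allocates advertisements or inventory must learn which decisions suit which requests, and must do so before its budgets run out. Agrawal and Devanur \cite{AD16} modeled this task as the \emph{linear contextual bandit with knapsacks} (linCBwK). The problem contains linear contextual bandits, bandits with knapsacks (BwK) \cite{BwK}, and the online stochastic packing problem (OSPP) \cite{DJSW,AD15}. They suggested that it is harder than these parts taken together, and asked how small a budget it allows.

Known results leave a large gap between the problem and its parts. For OSPP, an algorithm needs one price per resource, and a budget that does not grow with the horizon $T$. For linCBwK, the known guarantees need budgets of order $\sqrt T$, and the algorithms maintain a regression model for every resource. With $m$ features and $d$ resources this takes $md$ numbers, although a pulled arm and its outcome are described by $m+d+1$. We show that both requirements can be removed by a single algorithm.

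\begin{definition}[linCBwK]
There are $K$ arms, $d$ resources, a horizon $T$ and a budget $B>0$. In round $t$, a tuple $\{x_t(a),r_t(a),v_t(a)\}_{a\in[K]}$ is drawn from an unknown distribution, independently of the past. It consists of contexts $x_t(a)\in[0,1]^m$, rewards $r_t(a)\in[0,1]$ and consumptions $v_t(a)\in[0,1]^d$. Let $X_t$ be the matrix of the $K$ contexts. For unknown $\mu\in[0,1]^m$ and $W\in[0,1]^{m\times d}$,
\[
\Ex[r_t(a)\mid X_t]=\mu^\top x_t(a),\qquad \Ex[v_t(a)\mid X_t]=W^\top x_t(a).
\]
The algorithm sees $X_t$, pulls an arm $a_t$, and sees $r_t(a_t)$ and $v_t(a_t)$. It must keep $\sum_t v_t(a_t)\le B\ones$. One of the arms is a no-op, with zero context, reward and consumption.
\end{definition}

\begin{definition}[Optimal Static Policy]
A policy $\pi$ assigns a distribution $\pi(\cdot|X)$ over arms to each $X$. Its mean context is $x(\pi):=\Ex_X\sum_a\pi(a|X)x(a)$. Let $\pi^*$ maximize $\mu^\top x(\pi)$ subject to $T\,W^\top x(\pi)\le B\ones$, and let $\OPT:=T\mu^\top x(\pi^*)$.
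\end{definition}

No adaptive algorithm earns more than $\OPT$ in expectation, even if it knows the instance \cite[Lemma 1]{AD16}.

\begin{definition}[Regret]
$\mathrm{regret}(T):=\OPT-\sum_{t=1}^T r_t(a_t)$.
\end{definition}

\subsection{Main results}

The notation $\tilde O$ hides powers of $\ln(mdKT/\delta)$. Time counts arithmetic operations, including exponentials and random draws.

\begin{theorem}\label{th:main}
There is an algorithm for linCBwK that never exceeds a budget, carries $\tilde O(m+d)$ numbers between rounds, and takes $\tilde O(Km+d)$ time per round. For every $B$, with probability at least $1-\delta$,
\[
\mathrm{regret}(T)=\tilde O\left(m\Big(\sqrt{\OPT}+\frac{\OPT}{\sqrt B}\Big)\right).
\]
\end{theorem}

In particular, the algorithm earns $(1-\epsilon)\OPT$ as soon as $\min\{B,\OPT\}\ge\tilde O(m^2/\epsilon^2)$.

For the lower bound, an algorithm has $s$ bits of memory if it carries one of $2^s$ states between rounds. It may know the round number and use fresh randomness.

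\begin{theorem}\label{th:lower}
Let $m\ge2$ and $K=3$, let $B\ge128$ be an integer, and let $T=2B$. Suppose that on every instance with these parameters and $\OPT=T$, with probability at least $0.9$, an algorithm respects the budgets and earns at least $0.9\,\OPT$. Then it has $\Omega(m+d/B)$ bits of memory.
\end{theorem}

\paragraph{Relation to earlier bounds for linCBwK.}
The regret bound of \cite{AD16} is $\tilde O((\OPT/B+1)m\sqrt T)$, for $B\ge mT^{3/4}$. The budget was later lowered to order $\sqrt T$: for finite context sets in \cite{LS}, under an eigenvalue condition in \cite{KIZ}, and in general in \cite{CGLS}. Algorithms based on regression oracles \cite{Han,SZSF,OPALP} also have bounds that scale with $\sqrt T$, and say nothing when $B\ll\sqrt T$. Up to logarithmic factors, Theorem \ref{th:main} implies the bound of \cite{AD16} for all $B$, and improves its budget term by a factor $\sqrt{T/B}$. The works above estimate the consumption of each resource, whereas our algorithm does not have the memory to write $W$ down.

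\paragraph{Near-optimality.}
Reading the input of a round takes time $Km+d$. For $m=2$, Theorem \ref{th:main} meets the requirement of Theorem \ref{th:lower} with $B$ polylogarithmic in $d$, so both terms of the memory bound are needed up to logarithmic factors. BwK with $m$ arms has regret $\Omega(\min\{\OPT,\sqrt{m\OPT}+\OPT\sqrt{m/B}\})$ \cite{BwK}, so the dependence on $\OPT$ and $B$ is optimal as well.

A factor $\sqrt m$ remains between this lower bound and our regret. Our dependence on $m$ is that of \cite{AD16}; for large budgets, better dependence is known with few arms \cite{Han} or under an eigenvalue condition \cite{KIZ}. Unlike \cite{AD16}, we pay logarithms of $K$ and rely on the nonnegativity of contexts and weights. The power of the logarithm in our proof is $30$, so the result concerns the complexity of the problem and is not a practical recipe.

\paragraph{Relation to BwK and OSPP.}
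Primal-dual algorithms for these problems \cite{AD15,ISSS} interact with the resources through a price vector $\lambda$. In linCBwK they need the vector $W\lambda$, and the reason to store $W$ is that $\lambda$ keeps changing. We instead run a new scalar regression for each price vector, and then discard it. Random truncation makes its output nearly unbiased, at an expected cost of only $O(\log T)$ rounds. A diagonal rescaling makes its error proportional to the square root of the consumption rate, for all prices at once.

The regressions need samples from a fixed exploration rule. That rule must have a short description, and it must fit inside a nearly optimal policy. The average primal-dual policy is nearly optimal but too large to store, while a single iterate can be far from feasible. We use the pointwise minimum of a few random iterates. It is dominated by a constant multiple of the average, and we make up the difference by steering toward the mean context of the average.

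\paragraph{Other related work.}
For arbitrary policy classes, budgets of order $\sqrt{KT}$ are necessary \cite{BLS}. High-dimensional linCBwK has been studied under sparsity \cite{MXJ}. Without knapsacks, the $m^2$ cost of least squares has been reduced by sketching, with regret that depends on the spectrum or a sketch that grows \cite{KCC,Wen}, and by stochastic gradients under a diversity condition \cite{DHS}. Applying any such method to each resource still costs $md$. One could avoid $W$ by combining \cite{ISSS} with an adversarial linear contextual bandit algorithm such as \cite{LWZ}, but that algorithm uses $m\times m$ matrices and past contexts, and its regret scales with $\sqrt T$. We credit the tools we borrow where they are introduced.

\section{Preliminaries}

Fix $L:=\lceil c_0\ln(2mdKT/\delta)\rceil$ for a large universal constant $c_0$, and let $\Lambda:=e^{L/10}$. Thus $L$ exceeds every constant in the proofs, and $\Lambda$ exceeds every polynomial in $m,d,K,T,L$ that appears in them. For a random variable, $\|Y\|_L:=(\Ex|Y|^L)^{1/L}$. Vector norms are Euclidean, and $\|x\|_M^2:=x^\top Mx$. We identify a positive vector with the corresponding diagonal matrix. Let $\cU$ consist of $\mu$ and the columns of $W$. For functions $q,f$ of $(a,X)$, write $\ip qf:=\Ex_X\sum_a q(a|X)f(a|X)$.

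\subsection{Averaged Stochastic Gradient Descent}

Let $\phi_1,\phi_2,\ldots$ be i.i.d.\ vectors with $\|\phi_t\|\le1$ and $\Sigma:=\Ex\phi_t\phi_t^\top$. Fix $n\le\Lambda$, and let $\ell(x):=x^\top(\Sigma+I/n)^{-1}x$. Given labels $y_t$, consider
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}+(y_t-\phi_t^\top\theta_{t-1})\phi_t,\qquad \bar\theta_s:=\frac1s\sum_{t=0}^{s-1}\theta_t .
\end{equation}
Bach and Moulines \cite{BM} showed that the average has risk $O(1/s)$ however badly $\Sigma$ is conditioned. We need a version for a single direction and for high moments. The proofs for this section are in Appendix \ref{app:prelim}.

\begin{lemma}\label{lem:sgd}
Let $\theta_0=0$ and let $(\phi_t,y_t)$ be i.i.d. Suppose that $\Ex[y_t|\phi_t]=\vartheta^\top\phi_t$ with $\|\vartheta\|\le1$, that $\Ex[y_t^2|\phi_t]\le1$, and that $|y_t|\|\phi_t\|\le1$. Then for all $x$ and $s\le n$,
\[
\|x^\top(\bar\theta_s-\vartheta)\|_L\le O(L^2)\sqrt{\ell(x)/s}.
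\]
\end{lemma}

The same recursion, run on pure noise, estimates $\ell$. This is in the spirit of randomized priors \cite{OAC}.

\begin{lemma}\label{lem:sketch}
Run \eqref{eq:sgd} independently $4L$ times, with $\theta_0\sim N(0,I)$ and independent $N(0,1)$ labels. Let $\hat\ell(x):=8n\sum_{i=1}^{4L}(x^\top\bar\theta^{(i)}_n)^2$. For every $x$, we have $\Ex\hat\ell(x)\le O(L)\ell(x)$ and $\Pr[\hat\ell(x)<\ell(x)]\le e^{-L}$.
\end{lemma}

\subsection{Online Learning}

Prices are chosen by the multiplicative weights algorithm (MW) \cite{AHK} on experts $0,\ldots,d$. For gains $g_s\in[0,1]^{d+1}$ and a step size $\eta\le1/2$, its distributions $\lambda_s$ satisfy, for all $t$,
\begin{equation}\label{eq:mw}
\sum_{s\le t}\sum_{j=0}^d\lambda_{s,j}g_{s,j}\ge(1-\eta)\max_j\sum_{s\le t}g_{s,j}-\frac{\ln(d+1)}\eta .
\end{equation}
When $\lambda_s$ is used as a price vector, its coordinate $0$ is omitted.

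Arms are chosen by the following rule. Fix scales $\alpha_a\ge1$ and exploration weights $c_a\ge0$. Given scores $G\in\R^K$, let
\begin{equation}\label{eq:rule}
p_a=\Big(\frac{\alpha_a}{\nu-G_a}\Big)^L+\frac{c_a}{\nu-G_a},
\end{equation}
where $\nu>\max_aG_a$ is the unique number for which $\sum_ap_a=1$. The first term is an implicitly normalized forecaster \cite{AB}, with a separate scale for each arm as in \cite{BDHN}. The second is inverse gap weighting \cite{AL,FR}.

\begin{lemma}\label{lem:pot}
There is a function $\Phi:\R^K\to\R$, $1$-Lipschitz in the maximum norm, with these properties.
\begin{enumerate}
\item If $|g_a|\le\alpha_a/(2L)$ for all $a$, then $\Phi(G+g)\le\Phi(G)+p^\top g+L\sum_ap_ag_a^2/\alpha_a$.
\item If $\nu-G_a\le\Lambda$ for all $a$, then $\Phi(G)-G_a\ge c_a/p_a$ for all $a$.
\item If $\sum_a\alpha_a\le\Lambda$, then $\Phi(-2\alpha)\le1+L\sum_ac_a$.
\end{enumerate}
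\end{lemma}

\section{Algorithm}

\subsection{Estimates at a single price}\label{sec:est}

A \emph{design} $q$ assigns to each $X$ numbers $q(a|X)\ge0$ with sum at most $1$. To sample from it, we take a fresh round and record $(x(a),r(a),v(a))$ with probability $q(a|X)$. With the remaining probability we record zeros. The mean context $x(q)$ is defined as for policies.

For a price vector $\lambda\ge0$ with $\|\lambda\|_1\le1$, we want to estimate
\[
u_\lambda:=\mu-3W\lambda .
\]
Fix a design $q$, a power of two $n\le\Lambda$, a number $h>0$ and a positive vector $D\in\R^m$. Later, $D$ will be an approximate upper bound on $x(q)$, and $h$ an upper bound on the rates of reward and consumption. Define
\begin{equation}\label{eq:rescale}
\tau(x):=1+\sum_i\frac{x_i}{D_i},\qquad P_i:=D_i\max\Big\{1,\frac{D_i}h\Big\},\qquad \phi(x):=\frac{P^{-1/2}x}{\sqrt{\tau(x)}}.
\end{equation}
This rescaling resembles the row and column normalization used in tomography \cite{SART}. By nonnegativity, a multiple of $h\tau(x)$ will bound the variance of every outcome at $x$. One weighting of the data therefore serves all resources.

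\paragraph{The estimate.}
Run \eqref{eq:sgd} from $\theta_0=0$ on samples from $q$, with features $\phi(x)$ and labels
\[
y=(r-3\lambda^\top v)\big/\big(4\sqrt{h\tau(x)}\big).
\]
Put $u^{(s)}:=4\sqrt h\,P^{-1/2}\bar\theta_s$. Following the multilevel method of \cite{RG,Asi}, draw $J\in\{1,\ldots,\log_2n\}$ with $\Pr[J=j]=2^{-j}$, use $2^J$ samples, and output
\begin{equation}\label{eq:mlmc}
\hat u:=2^J\big(u^{(2^J)}-u^{(2^{J-1})}\big).
\end{equation}
With the remaining probability $1/n$, output $\hat u=0$. The expected number of samples is $\log_2n$.

\paragraph{The width.}
Let $\ell$ and $\hat\ell$ refer to the distribution of $\phi(x)$ under $q$. Computing $\hat\ell$ takes the contexts of $4Ln$ rounds, and does not require pulling the sampled arms. The \emph{width} of $q$ is
\[
\sigma(x):=\sqrt{\tau(x)\min\{n,\,1+\hat\ell(\phi(x))\}}.
\]
It is \emph{valid at} $x\in[0,1]^m$ if $\sigma(x)^2\ge\tau(x)\ell(\phi(x))$. We also regard $\sigma$ as a function of $(a,X)$, through $x(a)$.

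\begin{lemma}\label{lem:est}
\begin{enumerate}
\item For each $x\in[0,1]^m$, the width is valid at $x$ with probability at least $1-e^{-L}$.
\item If $x(q)\le2D$, then $\Ex\ip q\sigma\le Lm$.
\item Suppose that $u^\top D\le h$ for all $u\in\cU$, and fix a width that is valid at $x$. Then for every price vector $\lambda$,
\begin{equation}\label{eq:three}
|\Ex\,x^\top\hat u-x^\top u_\lambda|\le L^3\sigma(x)\sqrt{h/n},\quad
\Ex(x^\top\hat u)^2\le L^8h\sigma(x)^2,\quad
\|x^\top\hat u\|_L\le3L^3\sigma(x)\sqrt{hn}.
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:prelim}.

\subsection{The core algorithm}\label{sec:core}

We first treat instances in which the reward is on the scale of the budget. Section \ref{sec:scale} removes this assumption.

\begin{assumption}\label{as}
$\OPT\le B\le T$, and $B\ge N_0:=L^{36}m^2$.
\end{assumption}

Write $b:=B/T$ and $\opt:=\OPT/T$. The algorithm runs in epochs $n=n_1,2n_1,4n_1,\ldots$, where $n_1$ is the least power of two that is at least $L^3m$. Epoch $n$ uses
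\[
\beta:=\min\{1,\max\{b,N_0/n\}\},\qquad N:=n\beta,\qquad h:=L^4\beta,\qquad A:=L^7\sqrt N.
\]
The allowed consumption rate $\beta$ starts at $1$ and falls toward $b$.

An epoch inherits designs $q^1,\ldots,q^L$, together with their widths $\sigma^k$, vectors $D^k$, and targets $\hat z^k\in[0,1]^m$. Let $D$ and $\hat z$ be the averages of the $D^k$ and the $\hat z^k$. Let $\sigma:=\min_k\sigma^k$, and let $k(x)$ attain this minimum at $x$. The epoch has $L$ stages, and each stage produces one design for the next epoch.

There are two kinds of rounds. A \emph{probe} plays the current policy of a primal-dual iteration. A \emph{steering round} collects data while keeping the average pulled context close to $\hat z$. Let $\Delta$ be the sum of $\hat z-x_t(a_t)$ over the earlier steering rounds of the epoch. A steering round proceeds as follows.
\begin{itemize}
\item For each $k$ and $a$, with probability $q^k(a|X)$, it pulls $a$ and gives the result to design $k$.
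\item With the remaining probability, it pulls an arm that minimizes $\|\Delta+\hat z-x(a)\|_{D^{-1}}$.
\end{itemize}
A design that receives nothing records zeros. Each steering round thus yields a fresh sample for every design, whatever the value of $\Delta$.

\begin{algorithm}[t]
\caption{Algorithm for linCBwK under Assumption \ref{as} (one copy)}\label{alg:core}
\begin{algorithmic}
\STATE For all $k\le L$, set $q^k=0$, $\sigma^k\equiv\sqrt{n_1}$, $D^k=\ones/m$, $\hat z^k=0$.
\FOR{$n=n_1,2n_1,\ldots$}
\STATE Set $\Delta=0$ and $\omega^1(a|X)\equiv1/K$.
\FOR{stage $l=1,\ldots,L$}
\STATE Restart MW with $\eta=N^{-1/2}$. Set $S^1=\dots=S^L=0\in\R^m$.
\STATE Draw $t_1,\ldots,t_L$ independently and uniformly from $[n]$.
\FOR{$t=1,\ldots,n$}
\STATE Let $p_t(\cdot|X)$ be given by \eqref{eq:rule}, with $\alpha_a=A\sigma(x(a))$, $c_a=L^6A\,\omega^l(a|X)$ and scores
\[G_{t-1}(a|X)=x(a)^\top S^{k(x(a))}-\big(2+\tfrac{t-1}n\big)\alpha_a .\]
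\STATE Probe: play $p_t$ for one round, and let $v$ be the consumption.
\STATE Using steering rounds, draw an estimate \eqref{eq:mlmc} of $u_{\lambda_t}$ from each $q^k$, with a common $J$. Add it to $S^k$.
\STATE Give MW the gains $(\beta,v)$, and obtain $\lambda_{t+1}$.
\ENDFOR
\STATE Set $q^l_+(a|X)=\frac1{3L}\min_{i\le L}p_{t_i}(a|X)$.
\STATE Let $\hat z^l_+$ be the average context pulled in the $n$ probes, and $D^l_+=\hat z^l_++(\beta/m)\ones$.
\STATE From the contexts of $8Ln$ more steering rounds, compute the width $\sigma^l_+$ of $q^l_+$, using $D^l_+$ and the next epoch's $n$ and $h$.
\STATE Set $\omega^{l+1}=q^l_+\sigma^l_+$.
\ENDFOR
\STATE Replace each $(q^k,\sigma^k,D^k,\hat z^k)$ by $(q^k_+,\sigma^k_+,D^k_+,\hat z^k_+)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update of $\omega$ in Algorithm \ref{alg:core} moves exploration toward uncertain arms. It takes the place of the maximum-uncertainty rule of \cite{AD16}. It adapts the multiplicative iteration for optimal design, as analyzed in \cite{CCLY}, to random contexts (compare \cite{RYZ}) and to budgets.

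One copy of Algorithm \ref{alg:core} succeeds with probability $1/2$. The \emph{core algorithm} runs $L$ independent copies in rotation and drops those that fail a test, as in regret balancing \cite{PDGB}. Let $\cR:=L^{27}m\sqrt B$. When all surviving copies have played $t$ rounds, it first drops those that have used more than $tb+\cR$ of some resource. It then drops those whose reward is more than $3\cR$ below that of the best remaining copy. If no copy remains, it plays the no-op.

\begin{theorem}\label{th:core}
Let $\rho:=L^{29}m$. Under Assumption \ref{as}, with probability at least $1-e^{-L/2}$, the core algorithm satisfies, for all $t\le T$,
\[
\Big|\sum_{s\le t}r_s(a_s)-t\,\opt\Big|\le\rho\sqrt B,\qquad \sum_{s\le t}v_s(a_s)\le(tb+\rho\sqrt B)\ones .
\]
It carries $\tilde O(m+d)$ numbers between rounds and takes $\tilde O(Km+d)$ time per round.
\end{theorem}

\noindent\emph{(Proof Sketch)} The full proof, in Appendix \ref{app:core}, is an induction over epochs. Its main hypothesis is that $\ip{\pi^*}\sigma=\tilde O(m)$.

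\paragraph{Step 1:} The scores are pessimistic, so only the widths under $\pi^*$ contribute to regret. One supermartingale then shows that the probes of a stage are nearly optimal, and also that $\ip{\pi^*}{\omega^l/p_t}$ is small for every $t$.

\paragraph{Step 2:} The product of the ratios $\omega^l/q^l_+$ over the stages telescopes. This bounds the smallest new width under $\pi^*$ and restores the hypothesis.

\paragraph{Step 3:} Outside a negligible set of contexts, the sum of the new designs is dominated by the average probe policy. The steering rounds of the next epoch can therefore follow these designs and still match the mean context of that policy. By linearity, they match its reward and its consumption of every resource.

\subsection{Algorithm with scale computation}\label{sec:scale}

We may assume $B\le T$, since lowering $B$ to $T$ does not change $\OPT$. Given a guess $V\ge\OPT$, let $N_V:=\min\{B,V\}$. The \emph{$V$-scaled instance} multiplies rewards by $N_V/V$ and consumptions by $N_V/B$. It is again an instance of linCBwK. Its budget rate is $N_V/T$, and its optimal reward rate is $(\OPT/V)N_V/T$, which is no larger. Algorithm \ref{alg:full} finds a good guess by short runs of the core algorithm, all with the same $L$. Appendix \ref{app:scale} shows that it satisfies Theorem \ref{th:main}.

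\begin{algorithm}[H]
\caption{Algorithm for linCBwK, with scale computation}\label{alg:full}
\begin{algorithmic}
\STATE At all times, switch permanently to the no-op if less than one unit of some resource remains.
\FOR{$V=T,T/2,T/4,\ldots$}
\STATE If $N_V<512L\rho^2$, play the no-op from now on.
\STATE Run the core algorithm on the $V$-scaled instance, with horizon $T_V=\lceil64\rho^2T/N_V\rceil$ and budget $B_V=T_VN_V/T$.
\STATE If its scaled reward is at least $B_V/4$, leave the loop.
\ENDFOR
\STATE In the remaining rounds, run the core algorithm on the $V$-scaled instance, with horizon $T$ and budget $N_V$.
\end{algorithmic}
\end{algorithm}

\appendix
\begin{center}{\bf Appendix}\end{center}

\section{Concentration Inequalities}

We write $\Ex_{t-1}$ for expectation given the past. Ville's inequality says that a nonnegative supermartingale ever exceeds $y$ times its initial value with probability at most $1/y$.

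\begin{lemma}[{\cite[Theorem 4.1]{Pin}}]\label{lem:ros}
For martingale differences $Y_t$ and $p\ge2$, with universal constants,
\[
\Big\|\sum_tY_t\Big\|_p\le O(\sqrt p)\Big\|\sum_t\Ex_{t-1}Y_t^2\Big\|_{p/2}^{1/2}+O(p)\big\|\max_t|Y_t|\big\|_p .
\]
\end{lemma}

With $p=L$ and at most $e^L$ terms, the last norm is at most $e\max_t\|Y_t\|_L$.

\begin{lemma}\label{lem:conc}
Let $Y_t\in[0,1]$ be adapted, $S_t=\sum_{s\le t}Y_s$ and $\bar S_t=\sum_{s\le t}\Ex_{s-1}Y_s$. With probability at least $1-3Le^{-L}$, for all $t\le\Lambda$,
\[
|S_t-\bar S_t|\le7L\sqrt{1+\min\{S_t,\bar S_t\}}.
\]
\end{lemma}
\begin{proof}
For $0<\eta\le1$, the processes $\exp(\pm\eta(S_t-\bar S_t)-\eta^2\bar S_t)$ are supermartingales. With the stated probability, $|S_t-\bar S_t|\le\eta\bar S_t+L/\eta$ for all $t$ and all $\eta\in\{1,\frac12,\ldots,2^{-L}\}$. Rounding $\sqrt{L/(\bar S_t+L)}$ down to this grid gives the bound $3\sqrt{L(\bar S_t+L)}$. Taking $\eta=\frac12$ gives $\bar S_t+L\le5(S_t+L)$. The claim follows from these two inequalities.
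\end{proof}

\section{Memory lower bound}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Suppose the algorithm has $s$ bits of memory.

\emph{Features.} Let $k=\lfloor m/2\rfloor$. Each round draws $i\in[k]$ uniformly, and offers the unit vectors $e_{2i-1}$ and $e_{2i}$. An independent fair bit for each $i$ decides which of the two always has reward $1$; the other has reward $0$. Nothing is consumed, so $\OPT=T$. If $s\le k/4$, the average conditional entropy of these bits given the state is at least $3/4$ of a bit. By Fano's inequality, each round has expected reward at most $0.8$. This contradicts the hypothesis, which gives an expected total of at least $0.81T$.

\emph{Resources.} We use the hide-and-seek argument of \cite{Sh}. Two arms have contexts $e_1,e_2$ and reward $1$. Under $P_0$, each pull consumes $d$ independent fair bits. Under $P_{j,a}$, bit $j$ has mean $3/4$ when arm $a$ is pulled. All these instances have $\OPT=T$. Let $E_a$ be the event that the two arms are pulled at least $0.9T$ times, with at least half of these pulls on $a$. Fix $a$ with $P_0(E_a)\ge0.45$.

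Condition on the past states and arms, and on pulling $a$ now. Let $Q$ be the law of the next state under $P_0$. Given bit $j$, that law is $(1\pm f_j)Q$, for a function $f_j$ with $|f_j|\le1$ and $\Ex_Qf_j=0$. The mutual information between bit $j$ and the next state is at least $\frac12\Ex_Qf_j^2$ nats. The bits are independent, so $\sum_j\Ex_Qf_j^2\le2s$. Under $P_{j,a}$ the next state has law $(1+f_j/2)Q$, and
\[
\mathrm{KL}\big(Q\,\|\,(1+f_j/2)Q\big)=-\Ex_Q\ln(1+f_j/2)\le\Ex_Qf_j^2/4 .
\]
By the chain rule, for some $j$ the laws of the whole sequence of states and arms have divergence at most $Ts/(2d)$. If $s\le d/(100B)$, Pinsker's inequality gives $P_{j,a}(E_a)\ge0.37$.

On $E_a$, the conditional means of the consumption of $j$ under $P_{j,a}$ sum to at least $0.9T\cdot\frac58=B+T/16$. By Azuma-Hoeffding, the budget is exceeded with probability at least $0.37-e^{-T/128}>0.1$, a contradiction.
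\end{proof}

\section{Regression estimates and the arm selection rule}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:sgd}]
Let $e_t=\theta_t-\vartheta$ and $\xi_t=y_t-\vartheta^\top\phi_t$. Then $e_t=(I-\phi_t\phi_t^\top)e_{t-1}+\xi_t\phi_t$, with $\Ex[\xi_t^2|\phi_t]\le1$ and $|\xi_t|\|\phi_t\|\le2$.

We first bound a single iterate. Fix $g$ with $\|g\|\le1$. Set $g_t=g$ and $g_{i-1}=(I-\phi_i\phi_i^\top)g_i$. Since $\|g_{i-1}\|^2\le\|g_i\|^2-(g_i^\top\phi_i)^2$,
\begin{equation}\label{eq:back}
g^\top e_t=g_0^\top e_0+\sum_{i\le t}(g_i^\top\phi_i)\xi_i,\qquad \|g_0\|^2+\sum_{i\le t}(g_i^\top\phi_i)^2\le1 .
\end{equation}
Given all the $\phi_i$, the terms of the first sum are independent, centered and bounded by $2$, with total variance at most $1$. Lemma \ref{lem:ros} gives $\|g^\top e_t\|_L=O(L)$.

For the average, write $e_t=(I-\Sigma)e_{t-1}+\zeta_t$. Here $\zeta_t$ is $(\xi_t-\phi_t^\top e_{t-1})\phi_t$ minus its conditional mean. With $H_j=\sum_{i=0}^{j-1}(I-\Sigma)^i$,
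\begin{equation}\label{eq:sum}
\sum_{t<s}x^\top e_t=(H_sx)^\top e_0+\sum_{t=1}^{s-1}Y_t,\qquad Y_t:=(H_{s-t}x)^\top\zeta_t .
\end{equation}
On an eigenvector of $\Sigma$ with eigenvalue $\kappa$, the eigenvalue of $H_j$ for $j\le s$ is at most $\min\{s,1/\kappa\}\le2/(\kappa+1/s)$. As $s\le n$, this gives
\begin{equation}\label{eq:H}
\|H_jx\|^2\le4s\,\ell(x),\qquad \|H_jx\|_\Sigma^2\le4\ell(x).
\end{equation}
Let $g=H_{s-t}x$, and let $\phi$ be an independent copy of $\phi_t$. Then
\[
\Ex_{t-1}Y_t^2\le\Ex_\phi\big[(g^\top\phi)^2(1+(\phi^\top e_{t-1})^2)\big].
\]
By Minkowski's inequality and the bound on single iterates, $\|\Ex_{t-1}Y_t^2\|_{L/2}\le O(L^2)\ell(x)$. Also,
\[
\|Y_t\|_L\le2\|g\|\big(2+\|\phi_t^\top e_{t-1}\|_L\big)\le O(L)\sqrt{s\ell(x)}.
\]
By Lemma \ref{lem:ros} and $\|e_0\|\le1$, the $L$-norm of \eqref{eq:sum} is $O(L^2)\sqrt{s\ell(x)}$. Divide by $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sketch}]
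Consider one run, with $e_t=\theta_t$ and $\xi_t=y_t$. By \eqref{eq:back}, $\Ex(g^\top e_t)^2\le1$ whenever $\|g\|\le1$. The terms of \eqref{eq:sum} are uncorrelated, so \eqref{eq:H} gives $\Ex(nx^\top\bar\theta_n)^2\le4n\ell(x)+8n\ell(x)$. This proves the first claim.

For the second, let $x\ne0$. Write $x^\top\bar\theta_n=g^\top\theta_0+\sum_{t<n}\gamma_ty_t$, where the coefficients depend only on the $\phi_t$. Given the $\phi_t$, this is a centered Gaussian with variance $\varsigma^2=\|g\|^2+\sum_t\gamma_t^2$. If we substitute $\theta_0=z$ and $y_t=\phi_t^\top z$, every iterate equals $z$. By Cauchy-Schwarz, for every $z$,
\[
(x^\top z)^2\le\varsigma^2\Big(\|z\|^2+\sum_{t<n}(\phi_t^\top z)^2\Big).
\]
Take $z=(I+n\Sigma)^{-1}x$. Then $x^\top z=\ell(x)/n$, and the last factor has expectation at most $\ell(x)/n$. Hence $\varsigma^2\ge\ell(x)/(2n)$ with probability at least $1/2$. A standard Gaussian exceeds $1/2$ in absolute value with probability more than $0.6$. So $8n(x^\top\bar\theta_n)^2\ge\ell(x)$ with probability at least $0.3$, and all runs fail with probability at most $0.7^{4L}\le e^{-L}$.
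\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
Define
\[
\psi_a(y):=\frac{y}{L-1}\Big(\frac{\alpha_a}y\Big)^L+c_a\ln\frac\Lambda y,\qquad
\Phi(G):=\min_{\nu>\max_aG_a}\Big\{\nu+\sum_a\psi_a(\nu-G_a)\Big\}.
\]
The minimizer is the $\nu$ of \eqref{eq:rule}. With $y_a:=\nu-G_a$, we have $p_a=-\psi_a'(y_a)$. The function $\Phi$ is monotone and satisfies $\Phi(G+s\ones)=\Phi(G)+s$, so it is $1$-Lipschitz.

Since $p_a\le1$, we have $y_a\ge\alpha_a$, and thus $\psi_a''(y_a)\le Lp_a/\alpha_a$. Moving $y_a$ by at most $\alpha_a/(2L)$ multiplies $\psi_a''$ by at most $(1-\frac1{2L})^{-L-1}\le2$. Part 1 follows from Taylor's theorem, keeping $\nu$ fixed.

In part 2, every $\psi_a(y_a)$ is nonnegative, so $\Phi(G)-G_a\ge y_a\ge c_a/p_a$. For part 3, evaluate the expression at $\nu=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
From $P_i\ge D_i$ and $x_i^2\le x_i$, we get $\|\phi(x)\|\le1$. Thus $\ell(\phi(x))\le n$, and part 1 follows from Lemma \ref{lem:sketch}.

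For part 2, we have $\ip q\tau\le1+2m$ and $\ip q{\ell\circ\phi}=\mathrm{tr}(\Sigma(\Sigma+I/n)^{-1})\le m$. Cauchy-Schwarz and Lemma \ref{lem:sketch} give $\Ex\ip q\sigma=O(m\sqrt L)$, which is at most $Lm$.

For part 3, let $\bar u=\mu+3W\lambda$, so that $|u_{\lambda,i}|\le\bar u_i\le4$ and $\bar u^\top D\le4h$. By nonnegativity, $\bar u_iD_i\le4h$ for each $i$. Hence $\bar u^\top x\le4h\tau(x)$ and $\bar u_iP_i\le4D_i$. We check the conditions of Lemma \ref{lem:sgd} with $\vartheta=P^{1/2}u_\lambda/(4\sqrt h)$.
\begin{itemize}
\item The label has conditional mean $\vartheta^\top\phi$, and $\|\vartheta\|^2\le4\bar u^\top D/(16h)\le1$.
\item Since $|r-3\lambda^\top v|\le\min\{3,\,r+3\lambda^\top v\}$, we have $\Ex[y^2|x]\le3\bar u^\top x/(16h\tau(x))\le1$.
\item Since $P_i\ge D_i^2/h$, we have $\|\phi(x)\|^2\le h\tau(x)$, so $|y|\|\phi\|\le1$.
\end{itemize}
The lemma yields
\[
\|x^\top(u^{(s)}-u_\lambda)\|_L\le4\sqrt{h\tau(x)}\cdot O(L^2)\sqrt{\ell(\phi(x))/s}\le L^3\sigma(x)\sqrt{h/s}.
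\]
As $u^{(1)}=0$, the expectation of \eqref{eq:mlmc} telescopes to $\Ex u^{(n)}$. This proves the bias bound. Given $J$, the $L$-norm of $x^\top\hat u$ is at most $3L^3\sigma(x)\sqrt{h2^J}$, which proves the third bound. It also shows that each of the $\log_2n\le L$ levels contributes at most $9L^6h\sigma(x)^2$ to the second moment.
\end{proof}

\section{Appendix for Section \ref{sec:core}}\label{app:core}

We prove Theorem \ref{th:core}. Steps 1 to 3 concern one copy of Algorithm \ref{alg:core}. We let it complete every epoch with $n\le T$, on an unlimited sequence of rounds. There are at most $L$ such epochs, and they cover the first $T$ rounds.

Across these epochs, $N$ is nondecreasing and $L^3m\le N\le B$. The rate $\beta$ at most halves from one epoch to the next. The iterates behind \eqref{eq:mlmc} always satisfy $\|\theta_t\|\le t$, and every $D^k_i$ is at least $1/T$. So all widths, estimates and scores are bounded by a fixed polynomial in $m,T,L$. Some arm has $p_a\ge1/K$, and for that arm $\nu-G_a\le K(\alpha_a+c_a)$. The size conditions in parts 2 and 3 of Lemma \ref{lem:pot} therefore always hold.

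Mixing with the no-op shows that, for every policy $p$ and every $b'\ge b$,
\begin{equation}\label{eq:mix}
W^\top x(p)\le b'\ones\quad\Longrightarrow\quad\mu^\top x(p)\le\opt\cdot b'/b\le\opt+(b'-b)\le b'.
\end{equation}
Call a pair $(z,t)$ \emph{$E$-balanced} if $\mu^\top z\ge t\,\opt-E$ and $u^\top z\le tb+E$ for all $u\in\cU$. Usually $z$ is a sum of $t$ pulled contexts. When pairs are added, their errors $E$ add. Let
\[
\cE:=7L^{21}m\sqrt N .
\]
We say that an epoch \emph{starts well} if the following hold.
\begin{enumerate}
\item[(I1)] Outside a set of $X$ of probability at most $e^{-L/2}$, the estimate from each $q^k$ satisfies \eqref{eq:three} with $\sigma^k$, at every arm and every price.
\item[(I2)] $\ip{\pi^*}\sigma\le L^{11}m$.
\item[(I3)] The pair $(\hat z,1)$ is $6\cE/n$-balanced, and $u^\top D\le h$ for all $u\in\cU$.
\item[(I4)] Some policy $\tilde p\ge\sum_kq^k$ has $x(\tilde p)\le2D$ and $\|x(\tilde p)-\hat z\|_{D^{-1}}\le12L\sqrt{m/n}$.
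\end{enumerate}
The first epoch starts well. Indeed, it has $\beta=1$ and $\cE\ge n$, its estimates are $0$ while $|x^\top u_\lambda|\le3$, and we can take $\tilde p$ to be the no-op. Below, a probability is \emph{negligible} if it is at most $e^{-L/4}$.

\paragraph{Step 1: one stage.}

\begin{lemma}\label{lem:stage}
Suppose that the epoch starts well and $\ip{\omega^l}1\le L^4m$. With probability at least $1-2L^{-3}$, the following hold for every $t\le n$ in stage $l$. The sum $z_t$ of the contexts pulled in the first $t$ probes makes $(z_t,t)$ $3\cE$-balanced, and
\[
\ip{\pi^*}{\omega^l/p_t}\le7L^8m .
\]
\end{lemma}

\begin{proof}
Here $t$ counts iterations, and $p_t,\lambda_t$ are determined before iteration $t$. Let $\Phi_X$ be the function of Lemma \ref{lem:pot} for the context matrix $X$. Put
\[
Q_t:=\Ex_X\Phi_X(G_t)-\ip{\pi^*}{G_t},\qquad \Gamma_t:=\sum_{s\le t}u_{\lambda_s}^\top\big(x(\pi^*)-x(p_s)\big),\qquad F:=L^{11}mA=L^{18}m\sqrt N .
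\]
By Lemma \ref{lem:pot} and (I2),
\begin{equation}\label{eq:Q}
Q_t\ge L^6A\ip{\pi^*}{\omega^l/p_{t+1}}\ge0,\qquad Q_0\le1+3F .
\end{equation}

\emph{The drift of $Q_t$.} Fix $X$ outside the exceptional set of (I1). The increment of the score of arm $a$ is $g_a=\hat g_a-\alpha_a/n$, where $\hat g_a$ is the estimate of $f_a:=u_{\lambda_t}^\top x(a)$. Since $A=L^5\sqrt{hn}$, the bounds \eqref{eq:three} read
\[
|\Ex_{t-1}\hat g_a-f_a|\le\frac{\alpha_a}{L^2n},\qquad \Ex_{t-1}\hat g_a^2\le\frac{\alpha_a^2}{L^2n},\qquad \|\hat g_a\|_L\le\frac{3\alpha_a}{L^2}.
\]
By the third bound and Markov's inequality, $|g_a|\le\alpha_a/(2L)$ for all $a$, except with probability $Ke^{-L}$. By the first two,
\[
\Ex_{t-1}\Big[g_a+\frac{Lg_a^2}{\alpha_a}\Big]\le f_a+\frac{\alpha_a}n\Big(\frac1{L^2}-1+\frac2L+\frac{2L}n\Big)\le f_a,\qquad \Ex_{t-1}g_a\ge f_a-\frac{2\alpha_a}n .
\]
Apply part 1 of Lemma \ref{lem:pot}. For exceptional contexts or increments, use the Lipschitz property instead. These cases cost $O(\Lambda)(e^{-L/2}+Ke^{-L})\le1/n$ in expectation. Averaging over $X$ gives
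\begin{equation}\label{eq:drift}
\Ex_{t-1}[Q_t+\Gamma_t]\le Q_{t-1}+\Gamma_{t-1}+(2F+1)/n .
\end{equation}

\emph{A lower bound on $\Gamma_t$.} Let $R_t=\sum_{s\le t}\mu^\top x(p_s)$. Let $M_t$ be the largest of $t\beta$ and the coordinates of $\sum_{s\le t}W^\top x(p_s)$. Let $\chi_t=M_t-t\beta\ge0$ be the excess consumption. The conditional means of the gains of MW sum to
\[
C_t=\sum_{s\le t}\big(\lambda_{s,0}\beta+\lambda_s^\top W^\top x(p_s)\big).
\]
Apply Lemma \ref{lem:conc} to the gains of each expert and to the gains of MW. Together with \eqref{eq:mw}, this gives, except with negligible probability and for all $t$,
\[
C_t\ge M_t-\eta M_t-L/\eta-14L\sqrt{1+M_t}\ge M_t-\chi_t/3-O(L\sqrt N).
\]
The second inequality uses $M_t\le N+\chi_t$ and $N\ge L^3$. Since $W^\top x(\pi^*)\le\beta\ones$,
\begin{equation}\label{eq:Gamma}
\Gamma_t\ge t\,\opt-R_t+3(C_t-t\beta)\ge t\,\opt-R_t+2\chi_t-L^2\sqrt N .
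\end{equation}
If $\beta>b$ then $N\le N_0$. So in every epoch $n(\beta-b)\le\sqrt{NN_0}=F$. Applying \eqref{eq:mix} to the average of $p_1,\ldots,p_t$ gives $R_t\le t\,\opt+\chi_t+F$. With $\gamma:=F+L^2\sqrt N$, we conclude that $\Gamma_t+\gamma\ge\chi_t\ge0$.

\emph{Conclusion.} By \eqref{eq:drift}, the process
\[
\Psi_t:=Q_t+\Gamma_t+\gamma+(1-t/n)(2F+1)
\]
is a supermartingale, and $\Psi_0\le7F$. Stop it just before $\Gamma_t$ first falls below $-\gamma$. This is a stopping time because $\Gamma_t$ is predictable. The stopped process is nonnegative, and an early stop has negligible probability. By Ville's inequality, $\Psi_t\le7L^3F=\cE$ for all $t$, except with probability $L^{-3}$ plus a negligible term.

On this event, both $Q_t$ and $\Gamma_t+\gamma$ are at most $\cE$. Then \eqref{eq:Q} gives $\ip{\pi^*}{\omega^l/p_t}\le\cE/(L^6A)=7L^8m$. Next, \eqref{eq:Gamma} gives $R_t\ge t\,\opt-\cE$. Finally, $\chi_t\le\cE$ and \eqref{eq:mix} give $R_t\le M_t\le tb+2\cE$. By Lemma \ref{lem:conc}, except with negligible probability, each $u^\top z_t$ with $u\in\cU$ is within $7L\sqrt{1+N+\cE}\le\cE$ of $\sum_{s\le t}u^\top x(p_s)$. Hence $(z_t,t)$ is $3\cE$-balanced.
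\end{proof}

\paragraph{Step 2: one epoch.}

\begin{lemma}\label{lem:epoch}
Suppose that an epoch starts well. With probability $1-O(L^{-2})$, the conclusion of Lemma \ref{lem:stage} holds in all its stages, and the next epoch starts well.
\end{lemma}

\begin{proof}
We go through the stages in order, starting from $\ip{\omega^1}1=1$. Suppose that the conclusion of Lemma \ref{lem:stage} holds in stage $l$. Then $(\hat z^l_+,1)$ is $3\cE/n$-balanced.

\emph{The scale.} For $u\in\cU$, we have $u^\top D^l_+\le u^\top\hat z^l_++\beta$. If $\beta=1$, this is at most $2$. Otherwise $N\ge N_0$, so $\cE\le7L^3N$. In both cases $u^\top D^l_+\le23L^3\beta$, which is at most the next epoch's $h$.

\emph{Domination.} Let $\bar p=\frac1n\sum_tp_t$. For each $(a,X)$, at most a third of the indices $t$ have $p_t(a|X)>3\bar p(a|X)$. The indices $t_i$ are independent of $p_1,\ldots,p_n$. So the set of $X$ on which $Lq^l_+\le\bar p$ fails has expected probability at most $K3^{-L}$. Except with negligible probability, that set has probability at most $1/n$.

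Let $\tilde p^l$ equal $p_{t_1}$ on that set and $\bar p$ elsewhere. Then $\tilde p^l\ge Lq^l_+$ everywhere. Apply Lemma \ref{lem:conc} to each coordinate of the probed contexts, noting that $nD^l_{+,i}\ge n\hat z^l_{+,i}+L^3$. Except with negligible probability,
\begin{equation}\label{eq:coord}
|x_i(\tilde p^l)-\hat z^l_{+,i}|\le8L\sqrt{D^l_{+,i}/n}\le D^l_{+,i}\qquad\text{for all }i .
\end{equation}

\emph{The width.} By \eqref{eq:coord}, $x(q^l_+)\le2D^l_+$. Lemma \ref{lem:est} and Markov's inequality give $\ip{\omega^{l+1}}1\le L^4m$ with probability at least $1-L^{-3}$, as the next stage requires. They also show that, except with negligible probability, $\sigma^l_+$ is valid at all arms outside a set of $X$ of probability $e^{-L/2}/L$.

Suppose now that all stages succeed. Part 3 of Lemma \ref{lem:est} gives (I1) for the next epoch, and averaging over $l$ gives (I3). For (I4), take $\tilde p=\frac1L\sum_l\tilde p^l$ and average \eqref{eq:coord}, using concavity of the square root. The constants in (I3) and (I4) allow for the doubling of $n$.

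It remains to prove (I2). Let $\sigma_+=\min_l\sigma^l_+$. At every $(a,X)$,
\[
\prod_{l=1}^L\frac{\omega^l}{q^l_+}=\frac1{Kq^L_+}\prod_{l=1}^{L-1}\sigma^l_+\ge\frac{(\sigma_+)^L}{K\sigma_+}\ge\frac{(\sigma_+)^L}\Lambda .
\]
By the inequality of arithmetic and geometric means, $\sigma_+\le\frac2L\sum_l\omega^l/q^l_+$. Moreover, $1/q^l_+\le3L\sum_{i\le L}1/p_{t_i}$. Lemma \ref{lem:stage} therefore gives
\[
\ip{\pi^*}{\sigma_+}\le2\cdot3L^2\cdot7L^8m\le L^{11}m.\qedhere
\]
\end{proof}

\paragraph{Step 3: steering.}
The next lemma is a variant of Blackwell's approachability argument \cite{Bl}.

\begin{lemma}\label{lem:steer}
Suppose that an epoch starts well, and let $z_t$ be the sum of the contexts pulled in its first $t$ steering rounds. With probability $1-O(L^{-2})$, every pair $(z_t,t)$ is $7L^4\cE$-balanced.
\end{lemma}

\begin{proof}
The epoch has at most $9L^2n$ steering rounds in expectation. So it has at most $H:=L^4n$ of them, except with probability $9L^{-2}$.

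In this proof $\|\cdot\|$ is the $D^{-1}$-norm, and $\epsilon:=12L\sqrt{m/n}$. By (I4), one way to spend the probability left over by the designs is to play $\tilde p$ overall. The greedy choice does at least as well. Under $\tilde p$,
\[
\Ex\|\hat z-x(a)\|^2\le\sum_i\frac{\hat z_i+x_i(\tilde p)}{D_i}\le3m .
\]
Therefore $\Ex_{t-1}\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2+2\epsilon\|\Delta_{t-1}\|+3m$. By Jensen's inequality,
\[
\sqrt{\|\Delta_t\|^2+3m(H-t)}+\epsilon(H-t)
\]
is a nonnegative supermartingale for $t\le H$. Its initial value is $O(L^5\sqrt{mn})$. With probability at least $1-L^{-2}$, we get $\|\Delta_t\|=O(L^7\sqrt{mn})$ for all $t\le H$.

For $u\in\cU$, (I3) gives $\|u\|_D^2\le u^\top D\le h$. So $|u^\top\Delta_t|=O(L^9\sqrt{mN})$, which is at most $\cE$. Since $z_t=t\hat z-\Delta_t$, the pair $(z_t,t)$ is $(6L^4+1)\cE$-balanced by (I3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:core}]
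By induction, Lemmas \ref{lem:epoch} and \ref{lem:steer} apply to all epochs, except with probability $O(1/L)$. The first $t$ rounds of a copy split into at most $L^2$ initial segments of probe sequences and at most $L$ initial segments of steering sequences. The sum of their contexts, paired with $t$, is therefore $O(L^{26}m\sqrt B)$-balanced. Lemma \ref{lem:conc} transfers this to the realized outcomes. So with probability at least $1/2$ a copy is \emph{good}: for all $t\le T$, its first $t$ rounds earn at least $t\,\opt-\cR$ and use at most $tb+\cR$ of each resource.

\emph{Amplification.} The acting copy is chosen before the round is seen, so we may give each copy its own independent sequence of rounds. With probability at least $1-2^{-L}$, some copy is good.

Given the past, each round of any copy is played by some policy. Apply Lemma \ref{lem:conc} to the consumptions, then \eqref{eq:mix} to the average of these policies, and then Lemma \ref{lem:conc} to the rewards. Except with probability $3L^2(d+1)e^{-L}$, this shows the following for all copies and all $t\le T$. A copy that has used at most $tb+\cR$ of each resource in $t$ rounds has earned at most $t\,\opt+2\cR$.

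It follows that a good copy is never dropped. Hence a copy that survives the tests at time $t$ has reward within $4\cR$ of $t\,\opt$, and consumption at most $tb+\cR$. Every copy has played at most one round since it last passed the tests. Summing over the copies gives errors of at most $5L\cR\le\rho\sqrt B$.

\emph{Memory and time.} A width is described by $4L+1$ vectors in $\R^m$. A design is described by the values of $S^1,\ldots,S^L$ at the times $t_1,\ldots,t_L$. To evaluate it, we also need the widths inherited by the epoch that produced it, and the earlier designs and widths of that epoch. A copy thus keeps data from three epochs, which is $O(L^3)$ vectors, along with $O(d)$ numbers for MW and for its totals.

In a round, evaluating all widths, designs and $p_t$ in order takes $O(L^3)$ products of $X^\top$ with a vector, and $O(L^2)$ computations of $\nu$. Updating the regressions, the prices and $\Delta$ takes $\tilde O(m+d)$ time. Each $\nu$ is found by $O(L)$ bisection steps, which determine every $p_a$ within a factor $1\pm e^{-L}$. This error is absorbed by the term $1/n$ in \eqref{eq:drift} and by the slack in the proof of (I2).
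\end{proof}

\paragraph{Remark on precision.}
The memory bound does not rely on packing information into real numbers. Each recursion in the algorithm is either a running sum or the nonexpansive map \eqref{eq:sgd}, so rounding errors only add up. Words of $O(L)$ bits keep their total below $e^{-L}$, which the inequalities above absorb in the same way as the bisection error.

\section{Appendix for Section \ref{sec:scale}}\label{app:scale}

\begin{proof}[Proof of Theorem \ref{th:main}]
The first line of Algorithm \ref{alg:full} guarantees feasibility. The bounds on time and memory come from Theorem \ref{th:core}.

The core algorithm is called at most $L$ times. A call with $V\ge\OPT$ satisfies Assumption \ref{as}. With probability at least $1-Le^{-L/2}\ge1-\delta$, the conclusion of Theorem \ref{th:core} holds for all such calls. We assume this from now on.

Consider a test with $V\ge\OPT$. As $B_V\ge64\rho^2$, its error $\rho\sqrt{B_V}$ is at most $B_V/8$. Its scaled reward, divided by $B_V$, is therefore within $1/8$ of $\OPT/V$. If the loop ends here, then $V\le8\,\OPT$. If it continues, then $\OPT<3V/8$, so the next guess is again at least $\OPT$. The first guess is $T$, so all guesses are at least $\OPT$. In the original units, the test uses at most $2BT_V/T$ of each resource.

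Let $T_0$ be the total length of the tests, and let $N$ be the value of $N_V$ in the last test, if there is one. Then
\[
T_0\le128L\rho^2T/N\le T/4 .
\]
So the tests fit within the horizon and use at most half of each budget.

If the algorithm gives up because $N_V<512L\rho^2$, then $\min\{B,\OPT\}<512L\rho^2$. The regret is at most $\OPT$, which in this case is $O(\sqrt L\rho)(\sqrt{\OPT}+\OPT/\sqrt B)$.

Otherwise, let $t^*=\lfloor T(1-2\rho/\sqrt N)-2T_0\rfloor$, which lies in $[0,T-T_0]$. After the tests and $t^*$ rounds of the final run, the use of each resource is at most
\[
B(2T_0+t^*)/T+B\rho/\sqrt N\le B-B\rho/\sqrt N\le B-1 .
\]
So the algorithm has not stopped by then, and it has earned at least $t^*\OPT/T-V\rho/\sqrt N$. Using $V\le8\,\OPT$ and $N\ge512L\rho^2$,
\[
\mathrm{regret}(T)\le\OPT\Big(\frac{10\rho}{\sqrt N}+\frac{256L\rho^2}N+\frac1T\Big)=O(\sqrt L\rho)\frac{\OPT}{\sqrt N}.
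\]
Since $N\ge\min\{B,\OPT\}$, in both cases the regret is at most $L^{30}m\big(\sqrt{\OPT}+\OPT/\sqrt B\big)$.
\end{proof}

\end{document}
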